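# Convolutional coding for distributed streaming sources with memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential random binning lets separate encoders describe correlated iid streams so that every symbol is eventually recovered, but it uses unlimited common randomness. This paper considers fixed binary convolutional encoders of infinite constraint length, and finite-alphabet sources with memory. For every such encoder and every stationary source with trivial tail, we give an exact formula for the equivocation rate. It is the largest violation of a family of Slepian–Wolf-type inequalities, one for each subspace spanned by finite input patterns. For these sources, every *generic* code, meaning one whose transfer functions satisfy no multilinear relation, has equivocation rate zero on the closed Slepian–Wolf region. One tap at each power of two is enough.

We then give an explicit code and a single decoder that recover every symbol with probability one, for every stationary ergodic source strictly inside the region. Finally, for full-support iid sources strictly inside the region, we characterize the generic codes that have a positive error exponent with delay. Decoding complexity is not addressed.

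## I. Introduction

Lossless distributed source coding is usually established by random binning. Slepian and Wolf [1] binned whole blocks. Chang, Draper and Sahai [2] carried the argument over to streams, with each encoder repeatedly sending fresh random parities of everything it has seen. For iid sources inside the Slepian–Wolf region, every symbol is then eventually recovered, with an error probability exponentially small in the delay. They note that a random time-varying convolutional code can generate the parities. They also ask what further regularity is needed to treat stationary ergodic sources, and to do so universally.

Once the code is fixed and time-invariant, a question arises that averaging over codes does not answer:

> Which sources does a given convolutional encoder describe losslessly?

Two things can obviously go wrong. The encoder may map a finite input pattern to zero, or a group of terminals may have more conditional entropy than output bits. In both cases, a space spanned by finite input patterns carries more entropy than the dimension of its image.

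We show that for sources with trivial tail, which include all mixing finite-state sources, this is the only obstruction. The worst such space gives the exact loss. Achieving the Slepian–Wolf region thus becomes a matter of linear algebra, and very sparse deterministic codes succeed.

The formula can fail for general ergodic sources. For those we construct one explicit code and one decoder that work throughout the interior of the region. As far as eventual recovery is concerned, this answers the question of [2]: neither further regularity nor common randomness is needed.

### A. Earlier work

Cover [3] extended the block theorem to ergodic sources. Kieffer [4] gave universal block and sliding-block codes for families of them. Time-invariant convolutional codes have been analyzed through random ensembles [5], [6].

The closest relatives of our formula are in fractal geometry. For an iid source, the output law of a convolutional encoder is a self-similar measure on a field of Laurent series. The information it retains corresponds to the projection entropy of Feng and Hu [7]. On the real line, the statement that only exact overlaps lose dimension was proved in important cases by Hochman [8] and Rapaport [9], and recently in general [10]. Jordan and Rapaport [11] treated ergodic measures under a separation hypothesis.

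We borrow from [8] the strategy of locating entropy growth under convolution, and the idea of a saturated direction. None of these theorems is used. Our setting has characteristic two, vector outputs, sources with memory, and no separation hypothesis.

The universal code uses all finite codes in turn, in the spirit of Justesen [12]. Its analysis begins with the familiar device of backward decoding.

### B. Outline

Section II fixes notation, Section III states the results, and Section IV gives two examples. Section V analyzes a single encoder, and Section VI applies the analysis to separate encoders. Section VII treats ergodic sources and universal decoding. Section VIII treats error exponents.

## II. Notation

Logarithms are base 2. Let $\mathbb F$ be the binary field, $\mathcal O=\mathbb F[[D]]$ the ring of power series, and $\mathbb K=\mathbb F((D))$ its fraction field. A series $v$ has coefficients $v_t$ and truncations $[v]_n=\sum_{t<n}v_tD^t$. We identify truncations with words of length $n$. Dimensions of subspaces of $\mathbb K^k$ are taken over $\mathbb K$. A subspace is *rational* if it is spanned by polynomial vectors.

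A source is a stationary process $(z_t)_{t\in\mathbb Z}$ with values in $\mathbb F^k$ and entropy rate $h$. We write
$$z=\sum_{t\ge0}z_tD^t,\qquad z^-=(z_t)_{t<0}.$$
The source has *trivial tail* if every event in $\bigcap_n\sigma(z_t:t<-n)$ has probability 0 or 1.

There are $r$ terminals. At each time, terminal $j$ sees $k_j\ge1$ of the $k=\sum_jk_j$ bits and sends $m_j\ge1$ bits. For a set $T$ of terminals, let $m(T)=\sum_{j\in T}m_j$, and let $h_T$ be $h$ minus the entropy rate of the terminals outside $T$. Any finite alphabet embeds in some $\mathbb F^{k_j}$, and rational rates are obtained by grouping symbols.

Total variation distance is written $\|\cdot\|$. The translate of a law $\nu$ by $g$ is $\nu^g$, and $\tau(\nu,g)=\|\nu-\nu^g\|$.

## III. Main Results

### A. Convolutional source coding

The Slepian–Wolf region [1], [3] is defined by
$$h_T\le m(T)\quad\text{for all nonempty }T. \tag{1}$$

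**Definition 1.** A *convolutional encoder* is a matrix $G$ over $\mathcal O$ with $k$ columns. By time $n$ it has sent $[Gz]_n$. It is *distributed* if $G=\operatorname{diag}(G_1,\dots,G_r)$, with $G_j$ of size $m_j\times k_j$.

**Definition 2.** The *equivocation rate* is
$$e(G)=\lim_{n\to\infty}\tfrac1nH\big([z]_n\mid[Gz]_n\big).$$
A decoder *eventually recovers* the source if, with probability one, its estimate of each $z_t$ from $[Gz]_n$ is correct for all sufficiently large $n$.

*Remark:* Section V shows that the limit exists and depends only on $\mathcal C=\ker G\subseteq\mathbb K^k$, so we also write it as $e(\mathcal C)$. It also shows that eventual recovery implies $e(G)=0$. These encoders therefore cannot achieve eventual recovery by falling behind the source at a linear rate.

### B. The equivocation of an arbitrary encoder

**Theorem 1.** *For every source with trivial tail and every convolutional encoder $G$,*
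$$e(G)=\max_{\mathcal N\ \mathrm{rational}}\big\{e(\mathcal N)-\dim G\mathcal N\big\}. \tag{2}$$

*Remark:* Rational subspaces are the kernels of finite-memory encoders. The numbers $e(\mathcal N)$ depend only on the source, and $G$ enters (2) only through ranks. Taking $\mathcal N$ to be the coordinate subspace of a set of terminals recovers the constraints (1).

### C. Streaming Slepian–Wolf coding

Let $\theta_1,\dots,\theta_s$ be the $s=\sum_jm_jk_j$ entries of $G_1,\dots,G_r$. Call $G$ *generic* if the $2^s$ products $\prod_{i\in I}\theta_i$ are linearly independent over $\mathbb F(D)$.

**Theorem 2.** *Let $G$ be a generic distributed encoder, and let the source have trivial tail.*

*(i) We have $e(G)=\max_T\{h_T-m(T)\}$, where the empty set is allowed. In particular, $e(G)=0$ exactly when (1) holds.*

*(ii) Suppose the source is iid, or is a function of a finite Markov chain with positive transition probabilities. Then symbolwise MAP decoding eventually recovers it exactly when (1) holds.*

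*(iii) The following encoder is generic:*
$$\theta_i=\sum_{n\ge0}D^{2^{\,i+ns}},\qquad i=1,\dots,s. \tag{3}$$

*Remark:* The boundary of the region is included. Over all terminals together, the code (3) has a single tap at each of the lags $2,4,8,\dots$

### D. Universal coding of ergodic sources

Let $\Gamma_1,\Gamma_2,\dots$ list the distributed encoders with polynomial entries, each infinitely often, with $\deg\Gamma_i\le i$. For instance, delete the leading 1 from the binary expansion of $i$ and pad with zeros. Then read the digits from the least significant end, $s$ at a time, as the coefficients of $\Gamma_i$. Put
$$G^\star=\sum_{i\ge1}D^{\,i!}\,\Gamma_i. \tag{4}$$

**Theorem 3.** *There is a deterministic decoder for $G^\star$, depending only on the numbers $k_j$ and $m_j$, that eventually recovers every stationary ergodic source satisfying (1) strictly.*

*Remark:* No distributed convolutional encoder permits eventual recovery when (1) fails; see Section VI. Theorem 3 gives no rate of convergence.

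### E. Error exponents with delay

Following [2], we say that $G$ has a *positive exponent* if there are $C,E>0$ such that, for all $t$ and $\Delta$, the prefix $[z]_t$ can be decoded from $[Gz]_{t+\Delta}$ with error probability at most $C2^{-E\Delta}$.

For an iid source with law $P$, let $\Pi=\{u\in\mathbb F^k:P(\cdot+u)=P\}$. Consider the words $c$ of length $n$ with $c_0\ne0$ and $[Gc]_n=0$. Let $d_n$ be the least number of symbols outside $\Pi$ in such a word, or $\infty$ if there is no such word. When $\Pi=\{0\}$, this is the usual column distance.

**Theorem 4.** *Let the source be iid with $P>0$ on $\mathbb F^k$, and let (1) hold strictly. A generic distributed encoder has a positive exponent if and only if $\liminf d_n/n>0$. If the taps are drawn as independent fair bits, the encoder is almost surely generic and satisfies this condition.*

## IV. Examples

### A. Example 1: a symmetric binary source

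Take the first example of [2], in which two uniform bits differ with probability $0.1$. Group four symbols and let each terminal send three bits. The conditional entropies are $1.88<3$, and the joint entropy is $5.88<6$. By Theorem 2, the code (3) permits eventual recovery.

Suppose instead that both terminals use the same $3\times4$ matrix. The rational subspace $\mathcal N=\{(u,u)\}$ has $e(\mathcal N)=4$ and $\dim G\mathcal N\le3$. Hence $e(G)\ge1$, because of a constraint that is absent from (1).

### B. Example 2: a periodic source

Take one terminal with $k=2$ and one output bit. The source is zero at alternate times, with random phase. At the other times it is iid uniform on the three nonzero symbols. It is ergodic, with $h=\frac12\log3<1$.

All taps of (3) are at even lags, so half the outputs vanish and $e(G)\ge h-\frac12>0$. Ergodicity therefore cannot replace the tail condition in Theorems 1 and 2. Theorem 3 does cover this source.

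## V. The Equivocation of a Convolutional Encoder

This section proves Theorem 1. Outputs after time $L$ turn out to add only $o(L)$ bits of information about the first $L$ inputs. Yet, unless some output direction is saturated, any translation of the later outputs is detectable. Together these facts force almost all of the ambiguity to come from finite patterns that $G$ maps exactly to zero.

### A. Entropy bounds

In this subsection the source is any stationary process. Set $e(G)=H(z_0\mid Gz,z^-)$; Lemma 1(b) shows that this agrees with Definition 2. Define
$$\phi=h-e(G),\qquad a_n=H([Gz]_n\mid z^-),\qquad a_n^*=H([Gz]_n),$$
$$\delta_n=H([z]_n)-nh,\qquad \epsilon_n=\delta_n+n\phi-a_n.$$
The sequence $\delta_n$ is nondecreasing and $o(n)$. Since time reversal preserves entropy rate,
$$\delta_n=I([z]_n;z_n,z_{n+1},\dots). \tag{5}$$

**Lemma 1.** *For all $t,n\ge0$:*

*(a) $a_n\le a_{t+n}-a_t\le n\phi$. Also, $\epsilon_n$ is nondecreasing and $o(n)$.*

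*(b) $ne(G)\le H([z]_n\mid Gz)\le H([z]_n\mid[Gz]_n)\le ne(G)+\epsilon_n$. In particular, $a_n^*=n\phi+o(n)$.*

*(c) $I(z^-;[Gz]_{t+n}\mid[Gz]_t)\le\epsilon_n$.*

*Proof:* Given $[z]_t$, its contribution can be subtracted from $Gz$, leaving the output of the same encoder started at time $t$. By stationarity,
$$a_n-a_{n-1}=I(z_0;[Gz]_n\mid z^-).$$
These increments increase to $\phi$, which gives (a).

The same subtraction and the chain rule give $H([z]_n\mid Gz,z^-)=ne(G)$. Moreover, $H([z]_n\mid[Gz]_n)=nh+\delta_n-a_n^*$ and $a_n^*\ge a_n$. This gives (b).

Finally, by (b),
$$a^*_{t+n}=I([z]_n;[Gz]_{t+n})+H([Gz]_{t+n}\mid[z]_n)\le n\phi+\delta_n+a_t^*.$$
The information in (c) equals $(a^*_{t+n}-a_t^*)-(a_{t+n}-a_t)$, so (a) completes the proof. ∎

Two matrices with the same kernel have outputs that determine each other. Every subspace is the kernel of a matrix over $\mathcal O$, so $e(\mathcal C)$ is well defined. Appending a row increases $a_n$ by at most $n$. Therefore
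$$0\le e(\mathcal C')-e(\mathcal C)\le\dim\mathcal C'-\dim\mathcal C\qquad\text{for }\mathcal C\subseteq\mathcal C'. \tag{6}$$
For $\mathcal C=\ker G$ and any subspace $\mathcal N$, it follows that
$$e(\mathcal N)\le e(\mathcal N+\mathcal C)\le e(G)+\dim G\mathcal N. \tag{7}$$

### B. Detecting a translation

Assume from now on that the tail is trivial. Call $\mathcal C$ *unsaturated* if $e(\mathcal C')<e(\mathcal C)+1$ for every $\mathcal C'\supset\mathcal C$ with one more dimension. Let $G$ have $m\ge1$ independent rows. For a window length $W$, let $\nu_t$ be the conditional law of $[Gz]_{t+W}$ given $z^-$.

**Lemma 2.** *For each $W$ and each $v\in\mathcal O^m$, the random variable $\tau(\nu_t,D^tv)$ converges in $L^1$ to a constant $\kappa_W(v)$ as $t\to\infty$. If $\ker G$ is unsaturated, there is a $W$ such that $\kappa_W(v)>0$ whenever $v_0\ne0$.*

*Proof:* Move the starting time to $-t$ by putting $Y^{(t)}=G\sum_{i\ge-t}z_iD^i$. Let $\beta$ be an independent fair bit. Let $\mathcal G_t$ be generated by $(z_i)_{i<-t}$ and the coefficients of $Y^{(t)}+\beta v$ of degree less than $W$. These $\sigma$-fields decrease, because
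$$Y^{(t+1)}=Y^{(t)}+D^{-t-1}Gz_{-t-1}.$$
By backward martingale convergence, $M_t=|2\Pr(\beta=1\mid\mathcal G_t)-1|$ has an $L^1$ limit $M_\infty$. Since the tail is trivial,
$$\mathbb E[M_t\mid(z_i)_{i<-t}]\longrightarrow\mathbb EM_\infty\quad\text{in }L^1.$$
The left side has the same distribution as $\tau(\nu_t,D^tv)$. This proves the first claim.

Now let $v_0\ne0$. Choose a matrix $M$, invertible over $\mathcal O$, such that $Mv$ is the first unit vector. Let $G_v$ be $MG$ without its first row. Its kernel contains $\ker G$ and has one more dimension, so the hypothesis gives
$$\phi(G_v)>\phi(G)-1. \tag{8}$$

Suppose $\kappa_W(v)=0$. For $0\le i<W$, the law $\nu_t$ is a marginal of $\nu_{t+i}$, so $\mathbb E\tau(\nu_t,D^{t+i}v)\to0$. Let $\xi$ be an independent uniform polynomial of degree less than $W$. Because $\tau$ is subadditive in the translation, the conditional laws given $z^-$ of
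$$[Gz]_{t+W}\qquad\text{and}\qquad[Gz+D^t\xi v]_{t+W}$$
have expected distance tending to zero.

These two words share their first $t$ symbols, and their last $W$ symbols range over a fixed finite set. The entropies of the last $W$ symbols, given $([Gz]_t,z^-)$, therefore differ by $o(1)$. For the first word this entropy is $a_{t+W}-a_t\le W\phi(G)$. For the second, conditioning also on $[z]_t$ bounds it below by
$$H([Gz+\xi v]_W\mid z^-)=W+a_W(G_v),$$
where the equality follows on multiplying by $M$. Hence $W+a_W(G_v)\le W\phi(G)$. By (8) and Lemma 1(a), this is false for large $W$.

The number $\kappa_W(v)$ depends only on $[v]_W$ and is nondecreasing in $W$. The sets $\{v:\kappa_W(v)>0\}$ are thus open and increasing, and they cover the compact set $\{v:v_0\ne0\}$. One of them contains it. ∎

### C. The response to a finite input

Let $V_L=\{Gc:c\text{ is a polynomial vector of degree less than }L\}$. Let $P_L$ be the set of times at which some member of $V_L$ has its first nonzero coefficient. These times can be arbitrarily large compared with $L$, but they are not scattered.

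**Lemma 3.** *The set $P_L$ has at most $kL$ elements and is a union of at most $k$ intervals.*

*Proof:* Put $\lambda_L(n)=\dim_{\mathbb F}\{g_n:g\in V_L,\ [g]_n=0\}$. Then $P_L$ is the support of $\lambda_L$, and $\sum_n\lambda_L(n)=\dim_{\mathbb F}V_L\le kL$.

Both $V_L$ and $DV_L$ lie in $V_{L+1}$, so
$$\lambda_{L+1}(n)\ge\max\{\lambda_L(n),\lambda_L(n-1)\}.$$
The dimension of $V_{L+1}$ exceeds that of $V_L$ by at most $k$. Thus $\lambda_L(n-1)>0=\lambda_L(n)$ holds for at most $k$ values of $n$. ∎

**Lemma 4.** *Let $\mathcal C$ be unsaturated, and let $\mathcal N$ be the span of its polynomial vectors. Then $e(\mathcal C)=e(\mathcal N)$.*

*Proof:* The case $\mathcal C=\mathbb K^k$ is trivial. Otherwise write $\mathcal C=\ker G$ with independent rows, and take $W$ from Lemma 2. Suppose that $\gamma=e(\mathcal C)-e(\mathcal N)>0$.

For large $L$, split the output as
$$Gz=A+D^LY,\qquad A=G[z]_L,\qquad Y=G\sum_{i\ge0}z_{L+i}D^i.$$
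Put $\omega=(z_i)_{i<L}$. The pair $(\omega,Y)$ has the law of $(z^-,Gz)$. For $t\ge0$, define
$$Q_t=[A]_{L+t},\qquad S^{(t)}=\sum_{i<W}A_{L+t+i}D^i.$$
Note that $Q_0=[Gz]_L$.

*Step 1: finding an ambiguous time.* The series $A$ determines $[z]_L$ modulo $\mathcal N$. It therefore determines the first $L$ outputs of an encoder with kernel $\mathcal N$. Applying Lemma 1(b) to both encoders gives
$$\sum_{t\ge0}H(A_{L+t}\mid Q_t)=H(A)-a_L^*\ge\gamma L-o(L). \tag{9}$$
Each term is at most $m$, and it vanishes unless $L+t\in P_L$. By Lemma 3, at least $(\gamma/2m-o(1))L$ terms are at least $\gamma/2k$.

Next put
$$R_t=I(\omega;[Y]_{t+W}\mid[Y]_t)+I(S^{(t)};Y\mid Q_t)+I(S^{(t)};Gz\mid Q_t).$$
We sum each of the three terms over the $t\ge0$ with $L+t\in P_L$.

For the first term, expand into $W$ single-symbol terms and apply Lemma 1(c) on each interval of $P_L$. The sum is at most $kW\epsilon_{kL}$.

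For the other two, apply the chain rule along each residue class modulo $W$. The second sum is at most $WI(A;Y)\le W\delta_L$, by (5). The third is at most $WI(A;Gz\mid Q_0)\le W\epsilon_L$, by Lemma 1(b).

The total is $o(L)$. We can therefore choose $t=t(L)$ so that, as $L\to\infty$,
$$t\to\infty,\qquad R_t\to0,\qquad H(A_{L+t}\mid Q_t)\ge\gamma/2k. \tag{10}$$
Write $Q$ and $S$ for $Q_t$ and $S^{(t)}$. For any variable $X$, let $\mu_X$ be the law of $[Y]_{t+W}$ given $X$.

*Step 2: the ambiguity is invisible.* Let $\rho_Q$ be the law of $[Y]_{t+W}+D^tS$ given $Q$. This word is a function of $(Q,Gz)$. Pinsker's inequality, applied to the last two terms of $R_t$, gives
$$\mathbb E\|\mu_{Q,S}-\mu_Q\|\to0,\qquad\mathbb E\|\mu_{Q,S}^{D^tS}-\rho_Q\|\to0.$$
Hence $\mathbb E\|\mu_Q^{D^tS}-\rho_Q\|\to0$. Let $S'$ be a conditionally independent copy of $S$ given $Q$. By the triangle inequality,
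$$\mathbb E\,\tau\big(\mu_Q,D^t(S+S')\big)\to0. \tag{11}$$

*Step 3: the contradiction.* Let $\pi_X$ be the law of $(Y_t,\dots,Y_{t+W-1})$ given $(X,[Y]_t)$. Translation by $D^tv$ leaves $[Y]_t$ unchanged, so
$$\tau(\mu_X,D^tv)=\mathbb E[\tau(\pi_X,v)\mid X].$$
Since $Q$ is a function of $\omega$, the first term of $R_t$ bounds the expected divergence of $\pi_\omega$ from $\pi_Q$. Thus $\mathbb E\|\pi_\omega-\pi_Q\|\to0$. For each fixed $v$, it follows that
$$\tau(\mu_Q,D^tv)-\mathbb E[\tau(\mu_\omega,D^tv)\mid Q]\to0\quad\text{in }L^1.$$
By Lemma 2, $\tau(\mu_Q,D^tv)\to\kappa_W(v)$ in $L^1$.

There are only finitely many $v$ of degree less than $W$, so (11) gives $\mathbb E\kappa_W(S+S')\to0$. By the choice of $W$, this forces $\Pr(S_0\ne S'_0)\to0$. Fano's inequality now yields
$$H(A_{L+t}\mid Q)=H(S_0\mid Q,S'_0)\to0,$$
contradicting (10). ∎

*Proof of Theorem 1:* Inequality (7) gives one direction. For the other, let $\mathcal C=\ker G$, and choose $\mathcal C'\supseteq\mathcal C$ of largest dimension subject to
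$$e(\mathcal C')=e(\mathcal C)+\dim\mathcal C'-\dim\mathcal C.$$
By (6) and maximality, $\mathcal C'$ is unsaturated. Lemma 4 provides a rational $\mathcal N\subseteq\mathcal C'$ with $e(\mathcal N)=e(\mathcal C')$. Since $\dim G\mathcal N\le\dim\mathcal C'-\dim\mathcal C$, we obtain $e(G)\le e(\mathcal N)-\dim G\mathcal N$. ∎

## VI. Streaming Slepian–Wolf Coding with Generic Encoders

We now prove Theorem 2. Let $\mathbb K^T$ be the coordinate subspace of the terminals in $T$, so that $e(\mathbb K^T)=h_T$. By (7), every distributed encoder and every stationary source satisfy $e(G)\ge h_T-m(T)$.

*Proof of (i):* We use the Rado–Perfect theorem [13]. It states that, for finite nonempty sets of vectors $E_1,\dots,E_m$, the largest rank of a selection $f_i\in E_i$ is
$$\min_{I\subseteq\{1,\dots,m\}}\Big\{m-|I|+\operatorname{rank}\bigcup_{i\in I}E_i\Big\}.$$
Fix a rational $\mathcal N$. For each row $i$ of $G$, let $E_i$ consist of the coordinate functionals of its terminal, restricted to $\mathcal N$. Take a minimizing $I$, and let $T$ be the set of terminals with no row in $I$. The best selection is a distributed encoder $\widetilde G$ with entries 0 and 1 such that
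$$\dim\widetilde G\mathcal N\ge m(T)+b,\qquad b=\dim(\mathcal N+\mathbb K^T)-\dim\mathbb K^T.$$

Let the columns of a polynomial matrix $B$ span $\mathcal N$. Every minor of $GB$ is a multilinear polynomial in $\theta_1,\dots,\theta_s$ with coefficients in $\mathbb F[D]$. If it is nonzero at $\widetilde G$, then it is nonzero at a generic $G$. Hence $\dim G\mathcal N\ge m(T)+b$.

By (6), $e(\mathcal N)\le e(\mathcal N+\mathbb K^T)\le h_T+b$. Thus $e(\mathcal N)-\dim G\mathcal N\le h_T-m(T)$, and Theorem 1 finishes the proof. ∎

*Proof of (ii):* Eventual recovery implies $H(z_0\mid Gz)=0$, and hence (1). Conversely, if (1) holds then $e(G)=0$, so $z=f(Gz,z^-)$ almost surely for some measurable $f$.

For the stated sources, the conditional law of $z$ given $z^-$ dominates a positive multiple of its unconditional law. Hence $z=f(Gz,\omega)$ almost surely for some fixed past $\omega$. So $z$ is a function of $Gz$, and martingale convergence shows that each MAP estimate is eventually correct. ∎

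*Proof of (iii):* The exponents in $\theta_I=\prod_{i\in I}\theta_i$ have exactly $|I|$ binary ones, and the positions of these ones modulo $s$ identify $I$.

Suppose $\sum_Ip_I\theta_I=0$, where the $p_I$ are polynomials of degree at most $d$, not all zero. Choose $I$ of largest size with $p_I\ne0$. It is necessarily nonempty. Choose an exponent $n$ of $\theta_I$ divisible by a sufficiently high power of 2. Every other integer within distance $d$ of $n$ then has more than $|I|$ binary ones. The coefficients of $D^n,\dots,D^{n+d}$ in the sum are therefore those of $p_I$, a contradiction. ∎

## VII. Universal Coding of Ergodic Sources

This section proves Theorem 3. Throughout, $G=G^\star$, and no tail condition is assumed.

### A. Backward decoding

**Lemma 5.** *For every stationary source and every distributed polynomial encoder $\Gamma$, we have $e(G)\le e(\Gamma)$.*

*Proof:* Fix a block length $J$, and take a large $i$ with $\Gamma_i=\Gamma$. Put $L=i!$, $n=(i+1)L$ and $d=(i-1)!+i$. Modulo $D^n$ we have $G=G'+D^L\Gamma$, where $G'$ and $\Gamma$ have degree at most $d$.

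Cut the first $n$ inputs into segments of length $L$. Reveal the last segment and the first $d$ symbols of every segment. Tile the rest of each segment with blocks of length $J$, revealing any remainder. Apply the chain rule to the segments from last to first, and from left to right within each segment.

Consider the block starting at time $t$. In the outputs at times $t+L,\dots,t+L+J-1$, the contribution of $G'$ involves only the next segment, which is known. The contribution of $D^L\Gamma$ involves only this block and known symbols of its own segment. After subtraction, we have the first $J$ outputs of $\Gamma$ started at time $t$. By Lemma 1(b),
$$ne(G)\le H([z]_n\mid[Gz]_n)\le\frac nJH([z]_J\mid[\Gamma z]_J)+kL+k(i+1)(d+J).$$
Divide by $n$, let $i\to\infty$ along the indices with $\Gamma_i=\Gamma$, and then let $J\to\infty$. ∎

As in [2], we classify competing words by the times at which the terminals diverge. For $l\in\{0,\dots,n\}^r$ with $\min_jl_j=0$, put
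$$w(l)=\sum_jm_j(n-l_j).$$
Two words of length $n$ are *$l$-rivals* if, for each $j$, they agree at terminal $j$ before time $l_j$.

A sequence of sets $\mathcal L_n$ of words of length $n$ is *thin* if there are $C\ge1$ and $\varepsilon>0$ such that, for all $n$ and $l$, every word has at most $C2^{w(l)-\varepsilon n}$ $l$-rivals in $\mathcal L_n$. A set of infinite sequences is thin if its sets of prefixes are thin. Finite unions of thin sets are thin.

**Lemma 6.** *If a stationary source satisfies $\Pr([z]_n\in\mathcal L_n)\to1$ for a thin sequence $\mathcal L_n$, then $e(G)=0$.*

*Proof:* Draw $\Gamma$ uniformly among the distributed encoders of degree less than $n$. Consider a word whose first symbol differs from $z_0$. Let $l_j$ be its first disagreement with $z$ at terminal $j$, or $n$ if there is none. It has the same first $n$ outputs as $z$ with probability $2^{-w(l)}$.

So some such word in $\mathcal L_n$ collides with $z$ with probability at most $C(n+1)^r2^{-\varepsilon n}$. Decode by choosing any consistent word of $\mathcal L_n$. By Fano's inequality, there are encoders $\Gamma$ for which $H(z_0\mid[\Gamma z]_n)$ is arbitrarily small. This entropy bounds $e(\Gamma)$, and Lemma 5 applies. ∎

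### B. From zero equivocation rate to exact recovery

Zero equivocation rate leaves room for a sublinear amount of ambiguity. Time invariance removes it. An ambiguity that can occur at time zero can be inserted repeatedly, and this would produce another stationary source that contradicts Lemma 6.

**Lemma 7.** *Let $\mathcal Z\subseteq\mathcal O^k$ be closed and thin. For every stationary source, $z_0$ is almost surely a function of $Gz$ on the event $z\in\mathcal Z$.*

*Proof:* Let $\Psi(z)=(0,Gz)$ on $\mathcal Z$, and $\Psi(z)=(1,z)$ elsewhere. We must show that $c=H(z_0\mid\Psi(z))$ is zero. With $C,\varepsilon$ the constants of $\mathcal Z$, choose $N$ such that $(2C)^{1/N}\le2^{\varepsilon/2}$.

Define a Markov chain, starting from $\zeta^0$ with the law of $z$. Given $\zeta^i$, draw $\tilde\zeta^i$ from the conditional law of $z$ given $\Psi(z)=\Psi(\zeta^i)$. Then split it as
$$\tilde\zeta^i=u^i+D^N\zeta^{i+1},\qquad\deg u^i<N.$$
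Resampling and shifting both preserve the law of $z$, so the chain is stationary. Since $G\tilde\zeta^i=G\zeta^i$, the sequence $u=\sum_iD^{iN}u^i$ satisfies $Gu=G\zeta^0$. By the Markov property,
$$H(u^0,\dots,u^{n-1}\mid\zeta^0)\ge\sum_{i<n}H(u^i\mid\zeta^i)\ge nc. \tag{12}$$

Call $i$ a *visit* if $\zeta^i\in\mathcal Z$. At a visit $\tilde\zeta^i\in\mathcal Z$, and at other times $\tilde\zeta^i=\zeta^i$. By Poincaré recurrence, there are almost surely either no visits or infinitely many. Which case occurs is determined by $\zeta^0$.

Put $\hat z=u$ if there are infinitely many visits, and $\hat z=0$ otherwise. Its law is invariant under the shift by $N$. Moreover, $G\hat z$ is a function of $\zeta^0$, while $(\zeta^0,[\hat z]_{nN})$ determines $u^0,\dots,u^{n-1}$. So (12) gives
$$H([\hat z]_{nN}\mid[G\hat z]_{nN})\ge nc.$$
Shift $\hat z$ by an independent uniform amount in $\{0,\dots,N-1\}$ to obtain a stationary source $\check z$. Conditioning on the shift, which is zero with probability $1/N$, shows that its equivocation rate is at least $c/N^2$.

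Let $\mathcal L_n$ contain the zero word and all words of the following form: an arbitrary head of length at most $\sqrt n$, followed by prefixes of members of $\mathcal Z$, all but the last having length a positive multiple of $N$. Cutting at the visits shows that $\Pr([\check z]_n\in\mathcal L_n)\to1$.

There are $2^{n/N+o(n)}$ choices of head and cuts. On each piece, the divergence times induced by $l$ still have minimum zero, and the corresponding weights sum to at most $w(l)$. The number of $l$-rivals in $\mathcal L_n$ is therefore at most
$$1+2^{o(n)}(2C)^{n/N}2^{w(l)-\varepsilon n}.$$
Since $w(l)\ge n$, the sequence $\mathcal L_n$ is thin. Lemma 6, applied to $\check z$, gives $c=0$. ∎

### C. Universal decoding

**Lemma 8.** *There are countably many closed thin sets whose union has probability one for every ergodic source satisfying (1) strictly.*

*Proof:* Take a rational $\varepsilon\in(0,1)$ and integers $J\ge4/\varepsilon$ and $N\ge1$. Take a set $\mathcal T$ of words of length $J$ such that, for each nonempty $T$, fixing the terminals outside $T$ leaves at most $2^{J(m(T)-\varepsilon)}$ members.

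Let $\mathcal Z$ consist of the sequences in which every prefix of length $n\ge N$ has at most $\varepsilon n/4k$ windows of length $J$ outside $\mathcal T$. These sets are closed, and there are countably many of them.

To count $l$-rivals, note that one of the $J$ ways to tile such a prefix has at most $\varepsilon n/(4kJ)$ blocks outside $\mathcal T$. The locations and contents of those blocks can be chosen in at most $2^{n/J}2^{\varepsilon n/4}\le2^{\varepsilon n/2}$ ways. The choice of tiling, the two ends, and the blocks containing some $l_j$ contribute a constant factor.

On every other block, the set $T=\{j:l_j\le t\}$ is constant and nonempty, which leaves at most $2^{J(m(T)-\varepsilon)}$ choices. Since $m(T)>\varepsilon$, the product of these bounds is at most $2^{w(l)-\varepsilon n}$. Thus $\mathcal Z$ is thin.

Given an ergodic source with law $\mu$ satisfying (1) strictly, choose $\varepsilon$ with $h_T\le m(T)-2\varepsilon$ for all nonempty $T$. Let
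$$\mathcal T=\big\{u:\mu(u)>0\text{ and }\mu(u_T\mid u_{T^c})\ge2^{-J(m(T)-\varepsilon)}\text{ for all }T\ne\emptyset\big\}.$$
This set has the required property. By the Shannon–McMillan theorem, $\mu(\mathcal T^c)<\varepsilon/4k$ for large $J$. By the ergodic theorem, $z$ almost surely belongs to the corresponding $\mathcal Z$ for some $N$. ∎

*Proof of Theorem 3:* Let $\mathcal Z_q$ be the union of the first $q$ sets of Lemma 8, and let $[\mathcal Z_q]_n$ be its set of prefixes of length $n$. For a stationary law $\mu$, define
$$f_n(\mu)=\min_\psi\ \mu\big([z]_n\in[\mathcal Z_q]_n,\ \psi([Gz]_n)\ne z_0\big),$$
where $\psi$ ranges over the finitely many decoding rules.

The functions $f_n$ are continuous on the weakly compact convex set of all stationary laws, and they decrease with $n$. They tend to zero pointwise, by Lemma 7 and because $\mathcal Z_q$ is closed. By Dini's theorem, there is an $n_q$ with $f_{n_q}\le2^{-q-1}$ everywhere. We may take the $n_q$ to be increasing.

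The minimax theorem gives one randomized rule that attains this bound for all $\mu$. Let $\psi_q$ be its most probable output. Whenever $\psi_q$ is wrong, the randomized rule is wrong with probability at least $\frac12$. Hence
$$\mu\big(z\in\mathcal Z_q,\ \psi_q([Gz]_{n_q})\ne z_0\big)\le2^{-q}\quad\text{for every stationary }\mu.$$
For a source as in the theorem, Lemma 8 and the Borel–Cantelli lemma show that $\psi_q$ is almost surely correct for all large $q$. By stationarity, the same holds for the encoder started at any time $t$.

At time $n$, the decoder takes the largest $q$ with $n_q\le n/2$. For each $t<n/2$ in turn, it subtracts the contribution of its earlier estimates and applies $\psi_q$ to the $n_q$ outputs starting at time $t$. By induction on $t$, each estimate is almost surely correct for all large $n$. ∎

## VIII. Error Exponents with Delay

This section proves Theorem 4.

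*Necessity.* Suppose $c$ attains $d_n$. The words $[z]_n$ and $[z]_n+c$ have the same outputs and different first symbols. Every decoder therefore errs on $z_0$ with probability at least $\frac12(\min P/\max P)^{d_n}$. A positive exponent forces $\liminf d_n/n>0$.

*Sufficiency.* Suppose $d_n\ge\delta n$ for large $n$. If $\Pi=\mathbb F^k$, then $d_n=\infty$ and decoding is error-free at a fixed delay. Otherwise put
$$\gamma=\max_{c\notin\Pi}\sum_u\sqrt{P(u)P(u+c)}<1.$$
Choose $J$ so that (1) still holds when each symbol is replaced by a uniform one with probability $1/J$. Fix $0<\xi<(\delta/J)\log(1/\gamma)$.

Give each time an independent uniform label in $\{1,\dots,J\}$. Let $z^{(j)}$ be the source with its symbols of label $j$ replaced by uniform ones. By Theorem 2, $z^{(j)}$ has equivocation rate zero. Conditioning on the labels only lowers entropy. Hence there are a length $W$ and a fixed labeling of $W$ times for which
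$$H([z^{(j)}]_W\mid[Gz^{(j)}]_W)<\xi W\quad\text{for all }j.$$
Let $P_j$ be the law of $[z^{(j)}]_W$ under this labeling, and put
$$\pi_j(u)=\frac{P_j(u)}{\sum_{c:[Gc]_W=0}P_j(u+c)}.$$
This function does not depend on the symbols of label $j$. Thus $\mathbb E[-\log\pi_j([z]_W)]<\xi W$, and for some $\rho\in(0,1]$ we have $\mathbb E\,\pi_j([z]_W)^{-\rho}\le2^{\rho\xi W}$ for all $j$.

Let $n$ be a multiple of $W$, and write $x=[z]_n$. Repeat the labeling periodically, and extend $\pi_j$ multiplicatively over blocks. Given the outputs and the earlier blocks, the possible values of the next block lie in one coset of $\{c:[Gc]_W=0\}$. Summing from the last block backward gives
$$\sum_{c:[Gc]_n=0}\pi_j(x+c)\le1. \tag{13}$$

Define the score
$$\Lambda_j(u)=\pi_j(u)\prod_{t\text{ of label }j}P(u_t)^{1/2}.$$
Let $\mathcal B_j$ be the set of words $c$ with $[Gc]_n=0$ that have at least $\delta n/J$ symbols of label $j$ outside $\Pi$. Gallager's bounding method [14] gives
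$$\Pr\big(\exists c\in\mathcal B_j:\Lambda_j(x+c)\ge\Lambda_j(x)\big)
\le\mathbb E\Big(\sum_{c\in\mathcal B_j}\frac{\Lambda_j(x+c)}{\Lambda_j(x)}\Big)^{\rho}
\le\gamma^{\rho\delta n/J}\,2^{\rho\xi n}. \tag{14}$$
The second step applies Jensen's inequality to the symbols of label $j$, and then uses (13). By the choice of $\xi$, the bound decays exponentially.

The decoder chooses a word $u$ with the observed outputs such that $\Lambda_j(u)>\Lambda_j(u+c)$ for all $j$ and all $c\in\mathcal B_j$. Outside the events in (14), $x$ qualifies. No competitor $x+c$ with $c_0\ne0$ then qualifies, because such a $c$ belongs to some $\mathcal B_j$.

By Fano's inequality and monotonicity in $n$, the entropy $H(z_0\mid[Gz]_n)$ decays exponentially. The chain rule gives
$$H([z]_t\mid[Gz]_{t+\Delta})\le\sum_{n>\Delta}H(z_0\mid[Gz]_n).$$
The MAP error probability for $[z]_t$ is at most the left side, so the exponent is positive.

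*Random taps.* Each of the countably many nontrivial multilinear relations holds with probability zero, so $G$ is almost surely generic.

The members of $\Pi$ supported on a nonempty set $T$ form a binary space of dimension at most $h_T$, and hence at most $m(T)-1$. For small $\delta$, at most $2^{w(l)-n/2}$ words therefore diverge from zero at times $l$ and have at most $\delta n$ symbols outside $\Pi$. Each satisfies $[Gc]_n=0$ with probability $2^{-w(l)}$. Summing over $l$ and applying the Borel–Cantelli lemma gives $d_n>\delta n$ for all large $n$. ∎

## IX. Future Directions

### A. A formula for all stationary sources

In Example 2 the obstruction is a subspace that varies with the phase of the source. This suggests a version of (2) in which the subspaces may depend on the tail of the process. We have not proved such a formula.

### B. Delay and complexity

Theorem 4 decides whether the exponent is positive but does not give its value. Under the hypotheses of that theorem, the code (3) has no positive exponent if some $m_j<k_j$, since Cramer's rule gives a kernel vector whose weight grows only polylogarithmically. It remains to identify the fixed codes that attain the exponents of [2], and to decide whether codes as sparse as (3) can be decoded efficiently.

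## References

[1] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inform. Theory*, vol. 19, 1973.

[2] C. Chang, S. C. Draper and A. Sahai, "Lossless coding for distributed streaming sources," arXiv:cs/0610144, 2006. Journal version in *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[3] T. M. Cover, "A proof of the data compression theorem of Slepian and Wolf for ergodic sources," *IEEE Trans. Inform. Theory*, vol. 21, 1975.

[4] J. C. Kieffer, "Some universal noiseless multiterminal source coding theorems," *Information and Control*, vol. 46, 1980.

[5] N. Shulman and M. Feder, "Improved error exponent for time-invariant and periodically time-variant convolutional codes," *IEEE Trans. Inform. Theory*, vol. 46, 2000.

[6] R. T. Sukhavasi and B. Hassibi, "Linear error correcting codes with anytime reliability," arXiv:1102.3526, 2011.

[7] D.-J. Feng and H. Hu, "Dimension theory of iterated function systems," *Comm. Pure Appl. Math.*, vol. 62, 2009.

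[8] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy," *Ann. of Math.*, vol. 180, 2014, and its sequel in $\mathbb R^d$, arXiv:1503.09043.

[9] A. Rapaport, "Proof of the exact overlaps conjecture for systems with algebraic contractions," arXiv:2001.01332, 2020.

[10] S. Kittle and C. Kogler, "The exact overlaps conjecture for self-similar measures on the real line," arXiv:2610.10511, 2026; OpenAI, "The entropy-rate dimension formula for self-similar measures on the line," preprint, 2026.

[11] T. Jordan and A. Rapaport, "Dimension of ergodic measures projected onto self-similar sets with overlaps," *Proc. London Math. Soc.*, vol. 122, 2021.

[12] J. Justesen, "A class of constructive asymptotically good algebraic codes," *IEEE Trans. Inform. Theory*, vol. 18, 1972.

[13] H. Perfect, "Independence spaces and combinatorial problems," *Proc. London Math. Soc.*, vol. 19, 1969.

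[14] R. G. Gallager, "Source coding with side information and universal coding," MIT Tech. Rep. LIDS-P-937, 1976.
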